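# Robust Correlated Equilibria of Markov Games with a Fixed Unknown Model: Intractability and a Sharp Quadratic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust correlated equilibrium was proposed as a tractable solution concept for Markov games whose transition model is uncertain. Its known efficient algorithms let nature choose a new kernel at every time step. We study the situation that motivates the concept, in which the kernel is unknown but fixed. For a single discounted agent with rectangular uncertainty, these two formulations have the same optimal value. We show that in games their complexities differ completely. With a fixed kernel, computing an approximate robust correlated equilibrium is PPAD-hard in two-player turn-based games, even if the policy may use arbitrary memory and correlation. With $m$ players, learning one takes $2^{\Omega(m)}$ samples. We then determine how much uncertainty can be tolerated. For uncertainty sets of diameter $D$, we give a decentralized polynomial-time algorithm whose equilibrium gap is of order $D^2$. Both lower bounds already hold at accuracy $D^2$ divided by a fixed polynomial in the number of states, so the exponent two is optimal.

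**Keywords:** robust Markov games, static model uncertainty, robust correlated equilibrium, PPAD, sample complexity

## 1 Introduction

A policy for a Markov game is usually computed in a simulator and then used in an environment with somewhat different dynamics. Robust Markov games account for this mismatch by letting each player judge a policy by its worst value over a set of transition kernels (Kardeş et al., 2011; Zhang et al., 2020).

Nash equilibria are hard to compute even without uncertainty. Ma et al. (2023) therefore introduced the robust correlated equilibrium (CE), together with a decentralized learning algorithm. Without a state-coverage assumption, their error bound contains a term linear in the diameter $D$ of the uncertainty sets, so accuracy $\epsilon$ requires $D\lesssim\epsilon$. They asked how far such restrictions on $D$ can be relaxed. Later work handles arbitrary radii when a simulator is available (Shi et al., 2024a; Wang, 2026).

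In all three works, nature picks a separate kernel for every time step. A simulator's error, however, is typically the same at every step: there is one true environment, and we do not know which. Iyengar (2005) calls these the *dynamic* and *static* models. For a single discounted agent with rectangular sets the distinction is harmless, since a stationary policy is optimal and the two models agree on stationary policies.

That argument gives no algorithm for games. Stationary equilibria are PPAD-hard to compute, and efficient algorithms avoid this obstacle by using nonstationary policies (Daskalakis et al., 2023). On those policies the two models disagree. This leaves **two questions**: (i) is any robust CE tractable when the unknown model is fixed, and (ii) if not, how large may the uncertainty be before tractability is lost?

### 1.1 Our Contributions

We answer both questions for discounted games with $(s,a)$-rectangular uncertainty. Let $S$ be the number of states, $m$ the number of players and $H$ the effective horizon.

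- **Robust CE is intractable under a fixed model.** The problem is PPAD-hard for two-player turn-based games with two actions and discount factor $1/2$ (Theorem 6). The output policy need not be stationary, Markov or sparse. The same games are solvable in polynomial time if there is no uncertainty, or if nature may change the kernel at every step.

- **The curse of multiagency returns.** Finding a robust CE requires $2^{\Omega(m)}$ samples, even when the uncertainty set is known. It requires $2^{\Omega(m)}$ bits of communication even when every player knows its own rewards (Theorem 7). These bounds are unconditional.

- **The threshold is quadratic.** We give a decentralized polynomial-time algorithm with gap $\mathcal O(m^2S^2H^3D^2)$ (Theorem 8). At accuracy $D^2/S^{21}$, the exponential bounds hold, and the problem is PPAD-hard for a constant number of players (Theorem 7). Up to polynomial factors, the tractable regime is therefore exactly $D\lesssim\sqrt\epsilon$ (Corollary 9).

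### 1.2 Related Work

**Markov games:** Nonstationary CE can be learned at a cost polynomial in the number of players (Song et al., 2021; Jin et al., 2022a). Stationary equilibria are PPAD-hard (Jin et al., 2022b; Daskalakis et al., 2023), even with a single controller (Farina et al., 2026). Anagnostides et al. (2026) prove hardness for normal-form CE with recommendations that are independent across states. These lower bounds restrict the form of the policy, whereas ours do not. Hardness for unrestricted history-dependent strategies is known for *Nash* equilibria of three-player repeated games (Borgs et al., 2010). Bernasconi et al. (2025) show that coupled constraints make CE PPAD-hard.

**Robust reinforcement learning:** The static and dynamic models go back to Iyengar (2005) and Nilim and El Ghaoui (2005). Their relation for a single agent is studied further by Wiesemann et al. (2013) and Wang et al. (2023). For games, McMahan et al. (2024) prove hardness of robust Nash equilibria with zero-sum rewards. In the dynamic model, Shi et al. (2024a) learn robust CE by backward induction. Shi et al. (2024b) avoid the curse of multiagency for coarse equilibria by changing the uncertainty sets, and Wang (2026) avoids it for standard total-variation balls. We know of no earlier complexity result for history-dependent robust CE in the static model.

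**Fixed-point problems:** Our reductions start from the Pure-Circuit problem of Deligkas et al. (2022) and the communication bound of Ganor et al. (2021), which builds on Babichenko and Rubinstein (2017). Encoding a real number by a tree of purification gates is also an idea of Deligkas et al. Our algorithm uses the classical device of enforcing behavior through continuation play (Abreu et al., 1990; Solan and Vieille, 2002).

## 2 Preliminaries of Markov Games

A discounted $m$-player Markov game has a state space $\mathcal S$ of size $S$, action sets $\mathcal A^{(j)}$ of size at most $A$, rewards $r^{(j)}(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. At step $h=0,1,\dots$ the players see $s_h$ and choose a joint action $a_h$. The next state is drawn from $P(\cdot|s_h,a_h)$.

We use the general policy class of Jin et al. (2022a).

**Definition 1 (Joint policy and modification)** *A joint policy $\pi$ is a mediator that privately recommends an action to each player at every step. The recommendations may depend on a hidden random seed, on the states so far and on the actions played. A modification $\phi$ of player $j$ chooses that player's action, possibly at random, from the observed history and its own recommendations so far. We write $\phi\circ\pi$ for the resulting behavior when all other players obey.*

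A policy is *Markov* if each recommendation is drawn afresh from a distribution depending only on $h$ and $s_h$. The value of player $j$ under kernel $P$ is
$$v^{(j)}_{\pi,P}(s):=\mathbb E\Big[\sum_{h\ge0}\gamma^h r^{(j)}(s_h,a_h)\,\Big|\,s_0=s,\pi,P\Big].$$

**Definition 2 (CE)** *A joint policy is an $\epsilon$-CE under $P$ if $v^{(j)}_{\phi\circ\pi,P}(s)\le v^{(j)}_{\pi,P}(s)+\epsilon$ for all $j$, $s$ and modifications $\phi$ of player $j$. An $\epsilon$-CE of a one-shot game is defined in the same way.*

## 3 Markov Games with Static Model Uncertainty

### 3.1 Robust Correlated Equilibrium

Each pair $(s,a)$ has a nonempty compact convex set $\mathcal P(s,a)$ of next-state distributions. Let $\mathcal P=\prod_{s,a}\mathcal P(s,a)$. Nature chooses one kernel, which is used at every step:
$$\boldsymbol V^{(j)}_\pi(s):=\min_{P\in\mathcal P}v^{(j)}_{\pi,P}(s).\tag{1}$$

**Definition 3 (Robust CE)** *Let*
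$$\mathrm{Gap}(\pi,s):=\max_j\sup_\phi\big[\boldsymbol V^{(j)}_{\phi\circ\pi}(s)-\boldsymbol V^{(j)}_\pi(s)\big].$$
*The policy $\pi$ is an $\epsilon$-robust CE if $\mathrm{Gap}(\pi,s)\le\epsilon$ for every $s$.*

This is the definition of Ma et al. (2023), applied to the robust value (1).

**Definition 4 (Diameter and robust backup)** *Set*
$$D:=\max_{s,a}\ \max_{p,p'\in\mathcal P(s,a)}\|p-p'\|_\infty,\qquad \sigma_{s,a}(f):=\min_{p\in\mathcal P(s,a)}\langle p,f\rangle .$$

The diameter of Ma et al. also compares different actions, so it is at least as large as ours. Our $D$ measures model error alone and does not limit the influence of actions.

The following standard facts give the baseline for our results.

**Proposition 5**

1. *An exact robust CE exists, and it can be taken stationary.*
2. *An $\epsilon$-CE under any one kernel of $\mathcal P$ is an $(\epsilon+2SH^2D)$-robust CE.*
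3. *Suppose the minimum in (1) is instead taken over sequences of kernels, one per step. Then, for every $D$, an $\epsilon$-robust CE can be found with high probability at cost $\mathrm{poly}(m,S,A,H,1/\epsilon)$.*

Here and below, *cost* counts arithmetic operations, reward queries and evaluations of $\sigma$.

### 3.2 Hardness of Robust Correlated Equilibrium

In this subsection, fix an integer $\ell\ge1$ and a polynomial-time computable diameter $D=D(S)\in[S^{-\ell},1/4]$. All games have $\gamma=1/2$ and $A=2$. Each set $\mathcal P(s,a)$ is either a single distribution or an interval of distributions on two states. The gap needs to be small only at one given initial state $s_0$.

For PPAD-hardness, the policy is output as a finite-state controller. If it is instead output as an arbitrary polynomial-time sampling procedure, the same results hold under randomized reductions.

**Theorem 6** *It is PPAD-hard to compute a policy with $\mathrm{Gap}(\pi,s_0)\le(D/S)^{58}$ in two-player turn-based games of diameter $D$.*

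With more players, hardness begins at an accuracy quadratic in $D$.

**Theorem 7** *Let $\epsilon=D^2/S^{21}$, and consider finding a policy with $\mathrm{Gap}(\pi,s_0)\le\epsilon$ in games of diameter $D$.*

1. *For some constant number of players $m=m(\ell)$, this problem is PPAD-hard.*
2. *For infinitely many $m$, there is a family of $m$-player games with $S=\Theta(m)$ and one common, known uncertainty set, with the following properties. Every algorithm that succeeds with probability $2/3$ makes $2^{\Omega(m)}$ reward queries. If each player knows its own reward function, every protocol whose transcript and public randomness determine such a policy with probability $2/3$ uses $2^{\Omega(m)}$ bits.*

A sample from a simulator or a trajectory can be generated with one reward query, so item 2 also bounds sample complexity.

Both theorems carry over to episodic games whose unknown kernel is the same at every step. Use horizon $\mathcal O(\log(1/\epsilon))$ and rewards $2^{-h}r^{(j)}$, and divide the accuracy by a constant. They do not contradict the results of Ma et al., whose uncertainty set is a product over time steps.

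## 4 Decentralized Computation with Continuation Lotteries

### 4.1 Algorithm Design

Robust backward induction evaluates each step at that step's own worst kernel. A static nature compromises between steps, so a player's true incentives can differ from the computed ones by order $D$.

This discrepancy arises only when the player's continuation values vary over time. In that case, some continuation policies are better for the player than others, and they can serve as rewards and punishments. Our algorithm collects such policies and switches to them with probability of order $D$.

Let $D>0$ be any upper bound on the diameter, and set
$$\lambda=(m+1)SD,\qquad \eta=4\lambda H^2,\qquad T=\lceil 2H\ln(1/\lambda)\rceil .$$
We assume $\lambda<1$, since otherwise every policy satisfies Theorem 8. Note that $\gamma^T\le\lambda^2$.

**The library.** A *plan* is a pair $(y,Y)$ of a Markov policy $y$ and a table of numbers $Y^{(j)}(s)\in[0,H]$. The *library* is a list of plans. Let $\mathrm{best}(j,s)$ and $\mathrm{worst}(j,s)$ be plans in it that maximize and minimize $Y^{(j)}(s)$. Denote the maximum by $U^{(j)}(s)$ and the minimum by $W^{(j)}(s)$.

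**The lottery.** Let $\underline p(s'|s,a)=\sigma_{s,a}(\mathbf 1_{s'})$ be the least possible probability of $s'$. Call $s'$ *rare* for $(s,a)$ if $\underline p(s'|s,a)<mD$, and *regular* otherwise. For regular $s'$, set
$$\rho=\rho(s'|s,a):=D/\underline p(s'|s,a)\le1/m.$$
For a value table $V$, define
$$(\mathcal CV)^{(j)}_{s,a}(s')=\begin{cases}Y^{(j)}_{\rm first}(s')&\text{if $s'$ is rare},\\[2pt] (1-m\rho)V^{(j)}(s')+\rho\sum_{i=1}^mY^{(j)}_{\mathrm{best}(i,s')}(s')&\text{if $s'$ is regular},\end{cases}\tag{2}$$
where $Y_{\rm first}$ is the table of the first plan. While the library is empty, set $(\mathcal CV)_{s,a}=V$.

**Algorithm 1: Building the library.** Start with an empty library and repeat the following steps.

1. Set $V_{2T}=0$. For $h=2T-1,\dots,0$ and each $s$, compute a $\lambda^2$-CE $x_h(s)$ of the one-shot game
$$Q^{(j)}_h(s,a)=r^{(j)}(s,a)+\gamma\,\sigma_{s,a}\big((\mathcal CV_{h+1})^{(j)}_{s,a}\big),$$
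and set $V^{(j)}_h(s)=\mathbb E_{a\sim x_h(s)}Q^{(j)}_h(s,a)$. For $h\ge2T$, let $x_h$ recommend a fixed joint action.
2. If the library is empty, append $((x_0,x_1,\dots),V_0)$.
3. Otherwise, if $V^{(j)}_h(s)\notin[W^{(j)}(s)-\eta,\,U^{(j)}(s)+\eta]$ for some $h\le T$, $j$ and $s$, append $((x_h,x_{h+1},\dots),V_h)$.
4. Otherwise, stop and output the policy of Algorithm 2.

**Algorithm 2: Executing the output policy $\hat\pi$.** Start in the *main phase*. At step $h<T$ of this phase, recommend a fresh draw from $x_h(s_h)$. The first player to disobey is *flagged*. After the transition $(s,a,s')$, where $a$ is the joint action actually played, proceed as follows.

- If $s'$ is rare, switch to the first plan.
- If $s'$ is regular, select each player $i$ with probability $\rho$, and nobody with probability $1-m\rho$. If $i$ is selected, switch to $\mathrm{best}(i,s')$, or to $\mathrm{worst}(i,s')$ if $i$ is flagged.

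After a switch, follow the chosen plan forever, starting from its first step. If there is no switch by step $T$, recommend a fixed joint action from then on.

### 4.2 Convergence and Complexity Analysis

**Theorem 8** *With probability at least $1-\delta$, Algorithm 1 stops at cost $\mathrm{poly}(m,S,A,H,1/D,\log(1/\delta))$, and*
$$\max_s\mathrm{Gap}(\hat\pi,s)\le48\,(m+1)^2S^2H^3D^2 .$$
*Each player uses only its own rewards and value tables. The players exchange only sampled actions and indices of steps and plans.*

In particular, an $\epsilon$-robust CE can be found at cost polynomial in $1/\epsilon$ and the other parameters whenever the diameter is at most $\sqrt{\epsilon/(48H^3)}/((m+1)S)$.

Call $q>0$ *attainable* if, for some constant $c$, an algorithm of cost $\mathrm{poly}(m,S,A,H,1/D)$ achieves gap at most $c(mSAH)^cD^q$ with probability $2/3$ in every game.

**Corollary 9** *An exponent $q$ is attainable if and only if $q\le2$.*

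**Proof** Theorem 8 covers $q\le2$. For $q>2$, take $\ell>(2c+21)/(q-2)$ and $D=S^{-\ell}$. In the large games of Theorem 7(2), the promised gap is below $D^2/S^{21}$, while the cost is polynomial in $m$. This contradicts that theorem. ■

**Technical novelty of Theorems 6–8.**

- Reductions for stationary equilibria use the fact that every visit to a state is played in the same way. Our mediator can treat all histories differently and can make threats that are not credible. We store the variables of the reduction in nature's worst-case kernel, which all histories share.

- The proof of Theorem 8 never identifies the worst kernel exactly. It uses only that each row of a nearly worst kernel minimizes some average of the continuation vectors. The spread of those vectors bounds both the error in incentives and the size of the available reward.

- The direct reduction loses several powers of $D$. To reach the exponent two, we introduce a ladder of uncertain coins. It either forces a player's action or makes a reward reachable only with probability much smaller than $D$.

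## 5 Conclusion

The tractability of robust CE depends on allowing nature to change the model over time. If the model is fixed, neither rectangularity nor memory makes the problem efficiently solvable. Efficient algorithms can reduce the gap to order $D^2$, and no higher power of $D$ is possible.

We have not optimized the polynomial factors. The optimal exponent for exactly two players, the complexity at constant accuracy, and a version of Theorem 8 that learns from trajectories remain open.

## Appendix A. Proof Sketch of Theorems 6 and 7

Each node of a circuit gets a coin of uncertain bias. Tails pays the node's owner a small sure amount. Heads leads to a state where the node's inputs act, and may earn a large prize.

If the prize is frequent, nature favors tails. Paying a small fee to toss the coin is then profitable whatever the mediator threatens, so the node must play 1. If the prize is very rare, nature favors heads and the fee is wasted, so the node must play 0. These two implications implement logic gates.

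Between the two regimes, the mediator can support either action. Each reduction therefore needs a gadget that always forces at least one of its outputs. For Theorem 6, this is a pair of coins with very different stakes. For Theorem 7, it is the ladder.

## Appendix B. Proof of Proposition 5

*Item 1.* Map $V\in[0,H]^{m\times S}$ to the set of payoff tables obtained by choosing a CE of $r^{(j)}(s,\cdot)+\gamma\sigma_{s,\cdot}(V^{(j)})$ at each state. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $V$ and a corresponding stationary policy $x$.

Iterating the Bellman inequality gives $v^{(j)}_{x,P}\ge V^{(j)}$ for all $P\in\mathcal P$. Under the kernel whose rows attain $\sigma_{s,a}(V^{(j)})$, no modification earns more than $V^{(j)}$. Hence the gap is zero.

*Item 2.* For any policy, the laws of the play up to step $h$ under two kernels of $\mathcal P$ differ by at most $hSD$ in $\ell_1$. The values therefore differ by at most $SH^2D$.

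*Item 3.* Truncate at a step $T'$ with $\gamma^{T'}H\le\epsilon/4$, and run robust backward induction with $\epsilon/(2H)$-CE at each stage. The two inequalities of item 1 hold, up to total error $\epsilon$, with step-dependent minimizing kernels. The stage games are solved as in Appendix F. ■

## Appendix C. Coin Games

We use rewards in $[-1,1]$. Replacing $r$ by $(1+r)/2$ restores the range $[0,1]$ and halves every gap.

### C.1 Definition

A *coin game* has $N$ nodes, where $N$ is sufficiently large. Node $v$ has an owner, a *stake* $\kappa_v\le1/N$, an *entry probability* $\beta_v\le1/N$ and a *fee*
$$\theta_v=\beta_v\kappa_vD/8 .$$
There is an absorbing sink with zero rewards. The other states are as follows.

- **The coin $c_v$.** The owner of $v$ receives $-\kappa_v/4$. With probability $\frac12+\xi_v$ (*tails*), play moves to a state that pays the owner $\kappa_v$ and leads to the sink. Otherwise (*heads*), it moves to a prescribed state. The biases $\xi_v\in[0,D]$ are the only uncertain parameters.
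- **Routing states.** Play moves to a uniformly random member of a prescribed list. The initial state $s_0$ routes to the coins of the *exposed* nodes.
- **Decision states.** Some nodes, with distinct owners, each play 0 or 1. A node $v$ that plays 1 pays $\theta_v$, and with probability $\beta_v$ it *enters*, meaning that the next state is $c_v$. Entries of different nodes are disjoint events. If nobody enters, play moves to the sink. The one exception is a *guard state*, where a single node acts and action 0 leads to a prescribed state.

Each node also has a *prize*, a reward of 1 to its owner at prescribed state–action pairs. All other rewards are zero.

Given a constant $K$, the *truncated game* is the same game, except that heads leads to the sink at the toss following the $K$-th entry.

Let $\bar\beta$ be the largest sum of entry probabilities at a decision state. Whenever some node plays 1, either an entry occurs or play ends. Thus $K$ entries have probability at most $\bar\beta^K$ under every policy and kernel. We will choose $K$ with $\bar\beta^K\le\epsilon$, so truncation changes each value by at most $2\epsilon$. A policy with gap $\epsilon$ in the rescaled game then has gap at most $6\epsilon$ in the truncated game.

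### C.2 The forcing lemma

Our truncated games satisfy three conditions, whatever the players do.

- **(C1)** Every play from $s_0$ reaches the sink within a constant number $n_0$ of steps. In one play, a node acts at most once, its coin is tossed at most once, and its prize is paid at most once. It never acts after its coin has been tossed.
- **(C2)** At a step where $v$ acts, its owner's only reward is the fee, if any. If $v$ does not enter, then $c_v$ is not tossed later and the owner receives no later reward.
- **(C3)** After heads at $c_v$, the owner's rewards other than the prize of $v$ have expected total absolute value at most $\kappa_vD/2$, under every policy and kernel.

Let $\Pr$ denote the law of the truncated game under $\pi$ with all biases zero. Define
$$\mathsf T_v=\Pr[c_v\text{ is tossed}],\qquad \mathsf X_v=\Pr[c_v\text{ is tossed and the prize of $v$ is paid later}].$$

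**Lemma 10** *Assume (C1)–(C3), and let $\pi$ have gap at most $6\epsilon$ at $s_0$ in the truncated game. There is a constant $C$, depending only on $n_0$, such that the following hold for every node $v$ and every $\alpha\ge C\epsilon/\theta_v$.*

*(a) If $\mathsf X_v\ge C\kappa_v(\mathsf T_v+\alpha)$, then $\Pr[v\text{ plays }0]\le\alpha$.*

*(b) $\Pr[v\text{ plays }1]\le C(\mathsf X_v+\epsilon)/\theta_v$.*

The proof is in Appendix G. We call $v$ *hot* if it satisfies the hypothesis of (a).

### C.3 Circuits and decoding

A Pure-Circuit instance consists of variables and gates, with each variable the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to the following rules, where 0 and 1 are called *pure*.

- **NAND** has two inputs. Its output is 0 if both inputs are 1, and is 1 if some input is 0.
- **PURIFY** has one input and two outputs. At least one output is pure. If the input is pure, both outputs equal it.

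Finding a solution is PPAD-complete (Deligkas et al., 2022). They use NOR, which becomes NAND when 0 and 1 are exchanged.

**Lines.** A *NOT node* $v$ with input $u$ is an exposed node whose heads leads to a decision state where $u$ acts alone. The prize of $v$ is paid when $u$ plays 0 there. Thus play moves against the direction of the wires.

Every gate will be a gadget of constantly many nodes. Each output node of a gadget feeds a *line*, which is a chain of at least $2K$ exposed nodes, each having the previous one as its only input. The last node of a line is called a *variable*. Gadgets take only variables as inputs. We also attach an extra NOT node to each variable.

Each move along a line uses an entry. Hence a truncated play has one of two forms:

> (∗) It stays within one line. Or it visits at most the first $K$ nodes of a line, then one gadget, then at most the last $K$ nodes of a line.

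**Decoding.** Each reduction fixes numbers $\alpha\le\tau\le N^{-2}$. Label nodes *on* and *off* in any way that obeys these rules:

- A node is on if $\Pr[v\text{ plays }0]\le\alpha$, and only if this probability is at most $2\alpha$.
- A node is off if $\Pr[v\text{ plays }1]\le\tau$, and only if this probability is at most $2\tau$.

Such labels can be computed exactly from a finite-state controller. They can also be found with high probability from polynomially many simulated plays, since $1/\alpha$ will be polynomial in $N$.

Because of its extra NOT node, a variable acts with probability at least $1/(2N)>4\tau$. It therefore cannot have both labels. Give it the value 1 if it is on, 0 if it is off, and $\bot$ otherwise.

## Appendix D. Proof of Theorem 6

Set
$$\tau=D/N^2,\qquad \alpha=\tau^{20},\qquad \epsilon=\tau^{29},\qquad K=15 .$$
All nodes are exposed. By default $\kappa_v=\tau$ and $\beta_v=\tau^2$, but variables have $\beta_v=\tau^6$. Player 1 owns the variables and player 2 owns the gadget nodes, including the extra NOT nodes. Lines have $2K+1$ nodes with alternating owners.

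**NAND.** The gadget is a single node. Heads leads to a routing state that selects one of the two inputs to act alone. The prize is paid if that input plays 0. The outgoing line consists of NOT nodes, except that its second node is a *COPY node*, whose prize is paid when its input plays 1.

**PURIFY with input $u$.** The gadget has two nodes, $y$ and $o$. Node $y$ is a NOT node with input $u$ and stake $\kappa_y=\tau^5$. Heads at $c_o$ leads to $c_y$. The two nodes share one prize, which is paid once. Each feeds a line of NOT nodes.

**The conditions.** The game is turn-based and has no guard states. Each prize goes to the player who is not moving. This gives (C2), and (∗) gives (C1).

For (C3), consider a node $v$ other than an $o$-node. After heads, its owner receives rewards other than the prize only if an input $u$ enters. Their expected total absolute value is at most $n_0\beta_u\le n_0\tau\kappa_v\le\kappa_vD/2$. For an $o$-node the bound is $2\tau^5+n_0\tau^6\le\kappa_oD/2$.

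Also $\bar\beta^K\le\epsilon$, and every fee is at least $\tau^8$. Hence $\alpha\ge C\epsilon/\theta_v$, and Lemma 10 applies.

**Propagation.** Let $v$ be any node other than a COPY node. If one of its inputs is off, then $\mathsf X_v\ge1/(4N)-2\tau$. So $v$ is hot, and therefore on. If all its inputs are on, then $\mathsf X_v\le4\alpha$, and Lemma 10(b) gives
$$\Pr[v\text{ plays }1]\le5C\tau^{12}\le\tau^{11}.\tag{3}$$
In particular, $v$ is off.

Now let $v$ be a COPY node. Its input $u$ is a NOT node, with input $t$, say. If $t$ is off, then $u$ is on, so $\mathsf X_v\ge1/(2N)-2\alpha$ and $v$ is on. If $t$ is on, then $\mathsf X_v\le\tau^{11}$ by (3). Lemma 10(b) gives $\Pr[v\text{ plays }1]\le2C\tau^3\le\tau$, so $v$ is off.

Thus the line after a NAND gadget preserves labels, and the lines after a PURIFY gadget reverse them. All NAND constraints hold, and both outputs of PURIFY equal its input when that input is pure.

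**Purification.** If $y$ is hot, it is on. Otherwise $\mathsf X_o\le\mathsf X_y\le2C\tau^5$, and Lemma 10(b) gives
$$\Pr[o\text{ plays }1]\le\frac{3C^2\tau^5}{\tau^3D/8}=\frac{24C^2}{N^2}\,\tau\le\tau .$$
So $o$ is off. In either case one output is pure.

The decoded values therefore solve the Pure-Circuit instance. Since $N\le S=\mathcal O(N)$, we have $(D/S)^{58}\le\epsilon$. ■

## Appendix E. Proof of Theorem 7

The games below satisfy $N\le S=\mathcal O(N)$, so $D\ge N^{-2\ell}$ for large $N$. Set
$$\kappa_v=\beta_v=\tau=N^{-3},\qquad \alpha=D\tau^4,\qquad \epsilon=D^2\tau^7,\qquad K=2\ell+11,\qquad L=2\ell+13 .$$
It suffices to prove the bounds for this $\epsilon$, which is at least $D^2/S^{21}$. Every fee equals $\tau^2D/8$. Hence $\alpha\ge C\epsilon/\theta_v$, and $\bar\beta^K\le N^{-2K}\le\epsilon$.

Lines consist of $2K$ NOT nodes. A node *appears* in a play if it acts, its coin is tossed, or a state carrying its prize is visited. Any two nodes that can appear in the same truncated play get different owners.

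### E.1 The gadgets

**Predicate gadget.** This is one exposed node $v$, together with a set $I$ of input variables and a predicate $g:\{0,1\}^I\to\{0,1\}$. Heads leads to a decision state where all of $I$ act. The prize is paid if their actions satisfy $g=1$. NOT and NAND are special cases.

**Ladder gadget.** Its inputs are a variable $z$ and the variable $\bar z$ computed from $z$ by a NOT gadget. It has routing states $R_1,\dots,R_L$, and $R_{L+1}$ denotes the sink. For each $k\in[L]$ and $b\in\{0,1\}$ there are three nodes: a guard $g^b_k$, an inspector $y^b_k$ and an output $o^b_k$.

- The guard $g^1_k$ is a NOT node with input $z$. The guard $g^0_k$ is a NOT node with input $\bar z$.
- The state $R_k$ has four successors. For each $b$, these are the coin of $y^b_k$ and a decision state where $y^b_k$ acts alone.
- Heads at the coin of $y^b_k$ leads to a guard state where $g^b_k$ acts. Action 0 there pays the prize of $y^b_k$ and leads to $R_{k+1}$.
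- Heads at the coin of $o^b_k$ leads to $R_1$. The prize of $o^b_k$ is paid when $y^{1-b}_k$ plays 0.

Guards and outputs are exposed. **Inspectors are not exposed.** Each output feeds a line.

**The conditions.** A play climbs a ladder in increasing order of $k$. It can leave only to the sink, or through a guard's coin toward $z$ or $\bar z$. Together with (∗), this gives (C1).

Suppose a node acts without entering. Then play ends, or moves to the next level of a ladder, or moves into the line of a different variable. In each case that node never appears again, which gives (C2). After heads at $c_v$, the only possible reward to its owner is the prize of $v$, which gives (C3).

For large $N$, Lemma 10 now yields two rules.

- **(R1)** A hot node is on. In particular, $v$ is on if $\mathsf X_v\ge N^{-2}$.
- **(R0)** If $\mathsf X_v\le2N\alpha$, then $v$ is off. Indeed, $C(2N\alpha+\epsilon)/\theta_v\le24CN\tau^2\le\tau$.

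**Lemma 11** *Let $v$ be a predicate gadget.*

1. *If $g(a)=0$ for every $a$ that equals 1 at all inputs labeled on, then $v$ is off.*
2. *If $g(a)=1$ for every $a$ that agrees with all input labels, then $v$ is on.*

**Proof** In the first case, a union bound gives $\mathsf X_v\le2N\alpha$. In the second, play starts at $c_v$ and gets heads with probability at least $1/(2N)$. Some input contradicts a label with probability at most $4N\tau$. Hence $\mathsf X_v\ge N^{-2}$. ■

The same proof applies to every NOT node, so lines preserve labels.

**Lemma 12** *In a ladder gadget, at least one output is off. If $z$ has the pure value $b$, then every $o^b_k$ is on and every $o^{1-b}_k$ is off.*

**Proof** If some inspector $y^b_k$ is hot, then it is on. Hence $\mathsf X_{o^{1-b}_k}\le2\alpha$, and $o^{1-b}_k$ is off.

Suppose no inspector is hot, and let $p_k=\Pr[R_k\text{ is visited}]$. The coins of the two inspectors at level $k$ can be reached only through $R_k$, and a play tosses at most one of them. Reaching $R_{k+1}$ requires such a toss followed by its prize. Therefore
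$$p_{k+1}\le\mathsf X_{y^0_k}+\mathsf X_{y^1_k}\le C\tau(p_k+2\alpha)\le\frac{p_k+2\alpha}{N}.$$
It follows that $p_L\le N^{-(L-1)}+\alpha\le2\alpha$. The prizes of $o^0_L$ and $o^1_L$ require a visit to $R_L$, so both are off by (R0).

Now let $z=b$. By Lemma 11, all guards $g^b_k$ are off and all guards $g^{1-b}_k$ are on. By (R0), all inspectors $y^{1-b}_k$ are off.

Draw all routing choices and tosses in advance, and fix $k$. With probability at least $8^{-L}/(2N)$, they prescribe the following route: start at the coin of $o^b_k$, pass through the coins of $y^b_1,\dots,y^b_k$, and get heads every time. The same bound holds if the last coin is replaced by the decision state of $y^{1-b}_k$.

The first route ends with the prize of $y^b_k$, and the second with the prize of $o^b_k$, unless an off node on the route plays 1. This exception has probability at most $2L\tau$. So both $\mathsf X_{y^b_k}$ and $\mathsf X_{o^b_k}$ are at least $N^{-2}$, and both nodes are on. Since $y^b_k$ is on, $o^{1-b}_k$ is off. ■

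**PURIFY.** For $b\in\{0,1\}$, let $w^b$ be the $L$-input NAND of the variables fed by $o^b_1,\dots,o^b_L$. By Lemmas 11 and 12, at least one of $w^0,w^1$ has value 1. If $z=b$, then $w^b=0$ and $w^{1-b}=1$. Thus $w^0$ and $\mathrm{NOT}(w^1)$ are valid PURIFY outputs for $z$.

### E.2 Proof of item 1

Given a Pure-Circuit instance, first make its fan-out bounded by inserting trees of double negations. These copy pure values, so a solution of the new circuit gives a solution of the old one. Implement every gate as above. The decoded values then solve the instance.

Gadgets, lines, fan-in, fan-out and truncated plays all have size bounded in terms of $\ell$. Each node can therefore appear together with only a bounded number of others. Greedy coloring assigns owners using a constant number $m(\ell)$ of players, and the full table of the game has polynomial size. ■

### E.3 Proof of item 2

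We use the following result (Ganor et al., 2021, Corollary 1.3, with $p=\infty$).

> There are constants $\Lambda$ and $\epsilon_0>0$ with this property. Let $n$ be even, and let $F:[0,1]^n\to[0,1]^n$ be $\Lambda$-Lipschitz in $\ell_\infty$. One party knows its first $n/2$ coordinate functions and another knows the rest. Finding $x$ with $\|F(x)-x\|_\infty\le\epsilon_0$ requires $2^{\Omega(n)}$ bits of randomized communication.

Let $d\ge2(\Lambda+1)/\epsilon_0$ be a constant power of two. For each $i\in[n]$, create a variable $z_i$ and apply a complete binary tree of PURIFY gates to it. Call the leaves $u_{i1},\dots,u_{id}$. At most one leaf has value $\bot$, and all leaves equal $z_i$ if $z_i$ is pure. Let $\bar u_{it}=\mathrm{NOT}(u_{it})$.

The variable $z_i$ is computed by a predicate gadget that reads all $2nd$ variables $u_{i't}$ and $\bar u_{i't}$. Given their actions $(a,\bar a)$, put $\hat x_{i'}=\frac1d\sum_ta_{i't}$. The predicate equals 1 exactly when $F_i(\hat x)>\hat x_i$ and
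$$\sum_t(a_{i't}+\bar a_{i't})\le d+1\quad\text{for every }i'.\tag{4}$$
Give each node its own owner. Then $m=N=\Theta(n)$.

Given a policy with gap at most $\epsilon$, let $x_i$ be the fraction of $u_{i1},\dots,u_{id}$ that have value 1. We claim that $\|F(x)-x\|_\infty\le\epsilon_0$.

Suppose $(a,\bar a)$ satisfies (4) and equals 1 at all variables labeled on. Then $\sum_ta_{it}\ge dx_i$ and $\sum_t\bar a_{it}\ge d-1-dx_i$ for every $i$. With (4), this gives $\|\hat x-x\|_\infty\le2/d$. Hence $F_i(\hat x)-\hat x_i$ is within $\epsilon_0$ of $F_i(x)-x_i$. Also, every $(a,\bar a)$ that agrees with all labels satisfies (4).

If $F_i(x)>x_i+\epsilon_0$, Lemma 11 gives $z_i=1$. Then $x_i=1$, which contradicts $F_i\le1$. If $F_i(x)<x_i-\epsilon_0$, it gives $z_i=0$ and $x_i=0$, which contradicts $F_i\ge0$. This proves the claim.

The transitions do not depend on $F$, so $x$ can be decoded from the policy without further communication. Each player's rewards depend on at most one coordinate function $F_i$. The two parties can therefore simulate any protocol among the players. With public randomness they can also simulate any query algorithm, sending one bit per reward query. Both lower bounds follow. ■

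## Appendix F. Proof of Theorem 8

**Cost.** Each plan after the first increases $\sum_{j,s}(U^{(j)}(s)-W^{(j)}(s))$ by more than $\eta$. This sum is at most $mSH$, so there are at most $2+1/D$ iterations.

Each stage game is solved by letting every player run a no-swap-regret algorithm against the others' sampled actions. After polynomially many rounds, the empirical distribution is a $\lambda^2$-CE with the required probability (Blum and Mansour, 2007). Evaluating $Q^{(j)}_h(s,a)$ needs one reward query and $S+1$ evaluations of $\sigma$. By (2), it uses only player $j$'s tables and the indices $\mathrm{best}(i,s')$. From now on, assume that every stage computation succeeds.

**Step 1: every plan is accurate to first order.** Let $p\in\mathcal P(s,a)$, so that $\underline p\le p\le\underline p+D$. A rare successor has $p(s')\le(m+1)D$. A regular successor has $p(s')m\rho\le mD+Dm\rho\le(m+1)D$. Thus the probability of a switch is at most $\lambda$ per step, under every kernel.

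All tables lie in $[0,H]$, so in every iteration
$$\big|Q^{(j)}_h(s,a)-r^{(j)}(s,a)-\gamma\langle p,V^{(j)}_{h+1}\rangle\big|\le SDH+\lambda H\le2\lambda H .$$
Apply backward induction from step $2T$, using the stage CE property. At any $h\le T$, the accumulated error is at most $H(\lambda^2+2\lambda H)+\gamma^TH\le\eta$. Hence every plan $(y,Y)$ in the library satisfies
$$v^{(j)}_{y,P}\ge Y^{(j)}-\eta,\qquad v^{(j)}_{\phi\circ y,P}\le Y^{(j)}+\eta\qquad\text{for all }j,\ \phi,\ P\in\mathcal P.\tag{5}$$

**Step 2: a nearly worst kernel.** Consider the last iteration. Fix a player $j$ and an initial state $s_0$, and omit $j$ from the notation. For $h<T$, write
$$f_{h,s,a}=(\mathcal CV_{h+1})_{s,a},\qquad G^P_h(s,a)=\langle P(\cdot|s,a),f_{h,s,a}\rangle-\sigma_{s,a}(f_{h,s,a})\in[0,\lambda H].$$
Let $d^P_h(s,a)$ be the probability, under $\hat\pi$ and $P$, that step $h$ is in the main phase and has state–action pair $(s,a)$.

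Unroll the definition of $V_h$ along the main phase, and use (5) at each switch. This gives
$$\Big|v_{\hat\pi,P}(s_0)-V_0(s_0)-\sum_{h<T}\gamma^{h+1}\langle d^P_h,G^P_h\rangle\Big|\le H\lambda\eta+\gamma^TH\le5\lambda^2H^3 .$$
Fix any $P^0\in\mathcal P$. Since $\|d^P_h-d^{P^0}_h\|_1\le hSD\le h\lambda$, replacing $d^P_h$ by $d^{P^0}_h$ changes the sum by at most $\lambda^2H^3$. Therefore
$$\big|v_{\hat\pi,P}(s_0)-V_0(s_0)-\Phi(P)\big|\le6\lambda^2H^3,\qquad \Phi(P):=\sum_{h<T}\gamma^{h+1}\langle d^{P^0}_h,G^P_h\rangle .$$

The function $\Phi$ is affine and separates over rows. It therefore has a minimizer $P^*$ such that each row $P^*(\cdot|s,a)$ attains $\sigma_{s,a}(\bar f_{s,a})$, where $\bar f_{s,a}$ is a convex combination of $f_{0,s,a},\dots,f_{T-1,s,a}$. For rows of total weight zero, take $\bar f_{s,a}=f_{0,s,a}$. This kernel satisfies
$$v_{\hat\pi,P^*}(s_0)\le\boldsymbol V_{\hat\pi}(s_0)+12\lambda^2H^3.\tag{6}$$

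**Step 3: the lottery covers the error in incentives.** Fix $h<T$ and $(s,a)$, and omit $(s,a)$ from the notation. Let $p$ attain $\sigma(f_h)$.

By (2), the vector $f_h-\bar f$ vanishes at rare successors. By the stopping rule, its absolute value is at most $U-W+2\eta$ at regular ones. Since $\langle P^*-p,\bar f\rangle\le0$,
$$G^{P^*}_h=\langle P^*-p,f_h\rangle\le\langle P^*-p,f_h-\bar f\rangle\le D\sum_{s'\text{ regular}}\big(U(s')-W(s')+2\eta\big).$$
Now $D=\rho\,\underline p\le\rho P^*$ at regular successors, and $2SD\le\lambda$. Hence
$$G^{P^*}_h\le B+\lambda\eta,\qquad B:=\sum_{s'\text{ regular}}P^*(s')\rho(s')\big(U(s')-W(s')\big).\tag{7}$$
The quantity $B$ is exactly what a flagged player loses in this step's lottery, as measured by the plans' tables.

**Step 4: no modification gains much under $P^*$.** We may tell the player the outcome of every lottery, since this only enlarges its set of modifications. Put
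$$e_h=3\lambda\eta H+\gamma^{T-h}H .$$
Then $e_T\ge H$, $e_h=3\lambda\eta+\gamma e_{h+1}$, and $\gamma^he_h\le e_0\le13\lambda^2H^3$.

We claim that from state $s$ at step $h$ of the main phase, a flagged player earns at most $V_h(s)+e_h$. This holds for $h=T$. Assume it holds for $h+1$, and suppose that $a$ is played at step $h$ with the player flagged at or before this step. By (5) and (7), its expected return is at most
$$r(s,a)+\gamma\big[\langle P^*,f_h\rangle-B+\lambda\eta+e_{h+1}\big]\le Q_h(s,a)+e_h-\lambda\eta .\tag{8}$$
Since $x_h(s)$ is a $\lambda^2$-CE and $\lambda^2\le\lambda\eta$, the claim follows.

A similar induction uses $\langle P^*,f_h\rangle\ge\sigma(f_h)$ and the first inequality in (5). It shows that a player who always obeys earns at least
$$Q_h(s,a)-e_h\tag{9}$$
from step $h$ on, given that $a$ is recommended at that step of the main phase.

Couple $\phi\circ\hat\pi$ with $\hat\pi$ until the first disobedience, the first switch or step $T$, whichever comes first. We bound the gain in each case.

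- *Disobedience at a step $h<T$.* Condition on the history before that step's recommendation. By (8), (9) and the stage CE property, the gain is at most $\lambda^2$ plus $2e_h$ times the probability of disobeying. Summing over $h$ with discounting gives at most $H\lambda^2+2e_0\le27\lambda^2H^3$.
- *A switch.* This has probability at most $\lambda$ per step, and the later gain is at most $2\eta$ by (5). The total is at most $2H\lambda\eta=8\lambda^2H^3$.
- *Step $T$.* The gain is at most $\gamma^TH\le\lambda^2H^3$.

Combining these bounds with (6),
$$\boldsymbol V_{\phi\circ\hat\pi}(s_0)\le v_{\phi\circ\hat\pi,P^*}(s_0)\le v_{\hat\pi,P^*}(s_0)+36\lambda^2H^3\le\boldsymbol V_{\hat\pi}(s_0)+48\lambda^2H^3 .\qquad■$$

## Appendix G. Proof of Lemma 10

Fix $v$ and omit its subscript. Below, $c_1$ and $C_1$ are positive constants that depend only on $n_0$.

Every toss has outcome probabilities in $[1/4,3/4]$. For any policy, the probability of an event under any kernel is therefore within a factor $2^{n_0}$ of its probability with all biases zero. Every discount weight before the sink is at least $2^{-n_0}$.

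**Nature's incentive.** Consider any policy $\pi'$, with corresponding probabilities $\mathsf T'$ and $\mathsf X'$. Given the history at a toss of $c_v$, let $Z$ be the owner's expected return from the next step on, conditional on heads. Its return from the toss on is
$$-\frac\kappa4+\frac12\Big[\Big(\frac12+\xi\Big)\kappa+\Big(\frac12-\xi\Big)Z\Big]=\frac{\kappa\xi}2+\frac12\Big(\frac12-\xi\Big)Z.\tag{10}$$
By (C3), $Z$ is the expected discounted prize plus a term of absolute value at most $\kappa D/2\le\kappa/8$.

The coin is tossed at most once, so the owner's total value is affine in $\xi$. Its slope is the expectation of $2^{-h-1}(\kappa-Z)$ over plays that toss $c_v$, where $h$ is the time of the toss. Whatever the other biases are, it follows that
$$c_1\kappa\mathsf T'-C_1\mathsf X'\ \le\ \text{slope}\ \le\ C_1\kappa\mathsf T'-c_1\mathsf X'.\tag{11}$$

**The owner's incentive.** By (C2), playing 0 at $v$ returns exactly zero from that step on. Playing 1 returns $-\theta$ plus $\beta/2$ times the expectation of (10). This equals
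$$\theta\Big(\frac{2\xi}D-1\Big)+(\text{expected discounted prize})+E,\qquad |E|\le\frac\theta2.\tag{12}$$
Both statements hold however the mediator reacts.

**Part (a).** Suppose that $q=\Pr[v\text{ plays }0]>\alpha$. Let $\phi$ replace a recommended 0 at $v$ by 1 with probability $\alpha/q$.

By (C1) and (C2), plays in which $v$ plays 0 never toss $c_v$. So $\pi'=\phi\circ\pi$ has $\mathsf T'\le\mathsf T+\alpha$ and $\mathsf X'\ge\mathsf X$. For $C>C_1/c_1$, the slope in (11) is negative. Hence a worst kernel $P'$ for $\pi'$ has $\xi=D$.

Under $P'$, each replacement gains at least $\theta/2$ by (12). Therefore
$$\boldsymbol V_{\pi'}(s_0)=v_{\pi',P'}(s_0)\ge v_{\pi,P'}(s_0)+c_1\alpha\theta\ge\boldsymbol V_\pi(s_0)+c_1C\epsilon .$$
For large $C$, this contradicts the bound $6\epsilon$ on the gap.

**Part (b).** Suppose that $q=\Pr[v\text{ plays }1]>C(\mathsf X+\epsilon)/\theta$. Let $\phi$ replace a recommended 1 at $v$ by 0 with probability $1/2$.

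Then $\pi'=\phi\circ\pi$ has $\mathsf T'\ge\beta q/2$, and $\mathsf X'\le\mathsf X$ by (C1) and (C2). Since $\kappa\beta/2\ge\theta$, the slope in (11) is at least $c_1\theta q-C_1\mathsf X$, which is positive for large $C$. Hence a worst kernel $P'$ for $\pi'$ has $\xi=0$.

Under $P'$, each replacement saves at least $\theta/2$ by (12), apart from forgone prizes. Those prizes have total expected value at most $C_1\mathsf X$. Therefore
$$\boldsymbol V_{\pi'}(s_0)\ge v_{\pi,P'}(s_0)+c_1\theta q-C_1\mathsf X>\boldsymbol V_\pi(s_0)+6\epsilon$$
for large $C$, which is again a contradiction. ■
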